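# On the Maximal-Error Capacity Region of a Two-User Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known capacity theorems for the two-user Gaussian interference channel (GIC) refer to an error probability that is averaged over the messages. This work studies deterministic codes that must be reliable for *every* pair of messages. For a symmetric GIC with cross-link gain $a\ge 29$ and any power $P$, the entire capacity region is determined. It follows that, for $P\ge28$, the threshold for very strong interference moves from $1+P$ to $(1+P)^3/(1+P+P^2)$. For weak GICs in an explicit part of the noisy-interference regime, the sum-rate is shown to be $\frac12\log \mathrm{SINR}_1+\frac12\log\mathrm{SINR}_2$, where SINR is the signal to interference-plus-noise ratio. The "$1+$" of the classical formula is lost, and plain lattice decoding is exactly optimal. The same loss occurs at Sato's corner point of a weak one-sided GIC, above an explicit SINR threshold. Finally, the corner points of every weak GIC are bounded from both sides. For a weak symmetric GIC with $P\ge1$, the bounds show that Costa's corner point is not achievable, and their ratio tends to less than 1.13 as $P\to\infty$.

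## 1. Introduction

A two-user GIC in standard form is given by
$$Y_1=X_1+\sqrt{a_{12}}\,X_2+Z_1,\qquad Y_2=\sqrt{a_{21}}\,X_1+X_2+Z_2, \tag{1}$$
where, for a block of length $n$, $Z_1$ and $Z_2$ are standard Gaussian vectors in $\mathbb R^n$. Transmitter $i$ maps its message $M_i$ deterministically to a codeword with $\|X_i\|^2\le nP_i$, and receiver $i$ estimates $M_i$ from $Y_i$. The channel is *weak* if both gains lie in $(0,1)$, *strong* if both are at least 1, and *one-sided* if one of them is zero. It is *symmetric* if $a_{12}=a_{21}=a$ and $P_1=P_2=P$. Logarithms are natural, $C(x)\triangleq\frac12\log(1+x)$, and $C_i\triangleq C(P_i)$. Let
$$N_1\triangleq1+a_{12}P_2,\qquad N_2\triangleq1+a_{21}P_1,$$
so that $P_i/N_i$ is the SINR at receiver $i$.

Three groups of exact results are classical when the error probability is averaged over independent, uniform messages.

1. The capacity region of a strong GIC is the intersection of two multiple-access regions [2], [3]. In the symmetric case, interference is harmless if $a\ge1+P$ [1].
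2. If $\sqrt{a_{21}}N_1+\sqrt{a_{12}}N_2\le1$ (noisy interference), the sum-rate is $C(P_1/N_1)+C(P_2/N_2)$ [4]–[6].
3. If $a_{21}=0$ and $a_{12}<1$, then $(C(P_1/N_1),C_2)$ is a corner point [7], [8], which we call Sato's corner point. If $0<a_{12}<1$ and user 1 operates at $C_1$, the largest rate of user 2 is
$$R_2^*=C\Bigl(\frac{a_{12}P_2}{1+P_1}\Bigr). \tag{2}$$
This is Costa's corner point [8]. Sason found a gap in its proof [9], and he established it for weak GICs in the limit of large powers [10]. Polyanskiy and Wu proved it in general [11].

An average over $M_2$ offers user 1 no guarantee for a particular message of user 2, a message that user 1 does not control. Let $\mathcal R$ denote the closure of the set of rate pairs for which the error probability can be made to vanish *uniformly over all message pairs*. Two questions arise.

**Question 1.** Do the three results above hold for $\mathcal R$?

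**Question 2.** If they do not, what replaces them?

### A. On the Maximal Error Criterion

Dueck [12] showed that the two criteria can give different regions for a discrete multiple-access channel. Little is known about the maximal-error region in general [13]. The restriction to deterministic encoders matters: for multiple-access channels, a small amount of private randomness [14] or a suitable form of cooperation [15] removes the difference.

The closest earlier work concerns the binary adder channel, where maximal error is the same as zero error. Urbanke and Li [16] and Austrin *et al.* [17] bounded one rate when the other is nearly maximal. They did so by showing that two large codes contain many correlated pairs of codewords. Their bounds do not meet the known constructions. We are not aware of a published exact result for a GIC in which the two criteria differ.

### B. On the Results and Their Proofs

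Question 1 has a negative answer in all three cases. The following is proved about Question 2.

- For a symmetric GIC with $a\ge29$, the whole region $\mathcal R$ is determined for every $P$ (Theorem 4).
- If $\sqrt{a_{21}}N_1$ and $\sqrt{a_{12}}N_2$ are positive and at most $\frac1{10}\min\{1,a_{21}P_1,a_{12}P_2\}$, the sum-rate is $\frac12\log\frac{P_1}{N_1}+\frac12\log\frac{P_2}{N_2}$ (Theorem 3).
- Sato's corner point becomes $(\frac12\log\frac{P_1}{N_1},C_2)$ under an SINR condition that tends to $P_1/N_1>17/4$ for large $P_2$ (Theorem 2).
- The corner point that replaces Costa's is bounded for every weak GIC, but it is not determined exactly (Theorem 1).

The converses share their starting point with [16], [17]: a code must remain reliable when the two messages are made dependent. We choose a dependence under which the two signals partly cancel. How well this can be done depends on how close the codes are to Gaussian. The main step is to show that a non-Gaussian code loses more than it gains by resisting the cancellation.

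Several ingredients are borrowed. Talagrand's inequality was brought to the GIC in [11], and the genie in Lemma 3 is that of [4]–[6]. Partial cancellation is the strategy of a correlated jammer [18], [19]; here the jammer is confined to a codebook chosen by the designer. The rate $\frac12\log\mathrm{SNR}$ of lattice decoding goes back to [20], [21].

### C. Organization of This Paper

Section 2 contains three lemmas. The corner points are treated in Section 3, the sum-rate of a weak GIC in Section 4, and strong interference in Section 5. Section 6 lists what remains open.

## 2. Couplings of Codebooks and Lattice Decoding

In the converse proofs, a sequence of codes with vanishing maximal error is given, and $R_1,R_2$ are the rates of the code of length $n$. By appending one symbol that the decoders ignore, we assume that $\|X_i\|^2=nP_i$, and we set $U_i=X_i/\sqrt{P_i}$. Fano's inequality applies to *every* joint law of $(M_1,M_2)$ that is independent of the channel noise.

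The letter $Z$, with any subscript or superscript, denotes a standard Gaussian vector. The quadratic Wasserstein distance between the laws of two vectors is denoted by $\mathsf W$. For a normalized codeword $U$ with a uniform message $M$, let $d(\gamma)$ and $\omega(\gamma)$ be the relative entropy and the distance $\mathsf W$ from the law of $U+Z/\sqrt\gamma$ to $\mathcal N(0,(1+\gamma^{-1})I)$. Three standard facts are used.

- **(F1)** Talagrand's inequality [22]: $\mathsf W^2(\mu,\mathcal N(m,\sigma^2I))\le2\sigma^2D(\mu\|\mathcal N(m,\sigma^2I))$.
- **(F2)** The function $(1+\gamma^{-1})d(\gamma)$ is non-decreasing. This is the exponential decay of relative entropy along the Ornstein–Uhlenbeck semigroup [23, Section 5.2].
- **(F3)** If $Z$ is independent of $(V,V')$, then $D(P_{V+\sigma Z}\|P_{V'+\sigma Z})\le\mathbb E\|V-V'\|^2/(2\sigma^2)$. This follows from the joint convexity of relative entropy.

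From (F1) and (F2),
$$\omega(\kappa)^2\le2(1+\gamma^{-1})\,d(\gamma),\qquad 0<\kappa\le\gamma. \tag{3}$$

The letter $q$ denotes a Gaussian reference law under which each $U$ is standard Gaussian. We write $D(P_{V|M}\|q)$ for the average over $M$ of $D(P_{V|M}\|q_{V|U=U(M)})$, and similarly for other conditionings.

**Lemma 1.** Let $\tau\in(0,1)$, $\nu=\tau^{-2}-1$, $\kappa>1/\nu$ and $\omega=\omega(\kappa)$. Under $q$, let $B=\tau(U+\sqrt\nu Z_B)$. The message $M$ can be coupled with an *exactly* standard Gaussian vector
$$B=\tau(U+\sqrt\nu\,Z_B+\delta),\qquad \mathbb E\|\delta\|^2=\omega^2, \tag{4}$$
where $Z_B$ is independent of $M$, such that
$$D(P_{B|M}\|q)\le\frac{\omega^2}{2(\nu-1/\kappa)}. \tag{5}$$
Furthermore, let $T=U+Z/\sqrt g$ with independent noise $Z$, under both laws. Then
$$D(P_{T,B}\|q)\le d(g)+\frac{(\omega+\omega')^2}{2(\nu-1/\kappa)},\qquad \omega'^2\triangleq2\Bigl(\frac1\kappa+\frac1{1+g}\Bigr)\bigl(d(g+\kappa)-d(g)\bigr). \tag{6}$$

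*Proof.* Let $V=U+Z'/\sqrt\kappa$, and couple $V$ optimally with $\tilde V\sim\mathcal N(0,(1+1/\kappa)I)$. With fresh noise $Z''$, set
$$B=\tau\bigl(\tilde V+\sqrt{\nu-1/\kappa}\,Z''\bigr).$$
This vector is standard Gaussian, and (4) holds with $\delta=\tilde V-V$. Replacing $\tilde V$ by $V$ gives the kernel $q_{B|U}$, so (5) follows from (F3) applied conditionally on $M$.

The weighted average $(gT+\kappa V)/(g+\kappa)$ is an observation of $U$ at SNR $g+\kappa$, and $T-V$ is independent Gaussian noise. Hence $D(P_{T,V}\|q)=d(g+\kappa)$, and
$$D(P_{V|T}\|q)=d(g+\kappa)-d(g).$$
The kernel $q_{V|T}$ has variance $1/\kappa+1/(1+g)$. By (F1) applied conditionally on $T$, there is a vector $V^\circ$ with conditional law $q_{V|T}$ and $\mathbb E\|V-V^\circ\|^2\le\omega'^2$. Replacing $\tilde V$ by $V^\circ$ gives the kernel $q_{B|T}$. Now (F3) bounds $D(P_{B|T}\|q)$ by the second term of (6), and the chain rule completes the proof. ∎

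Given parameters $(\tau_1,\kappa_1)$ and $(\tau_2,\kappa_2)$, we use Lemma 1 to couple $M_1$ with $-B$ and $M_2$ with $B$, and we take $M_1$ and $M_2$ conditionally independent given $B$. Each message remains uniform. Under $q$, the chain $U_1 - B - U_2$ is Markov, and $U_1,U_2$ have correlation coefficient $-\tau_1\tau_2$. This joint law is called *the coupling* in what follows. Subscripts on $d,\omega,\omega',\nu$ indicate the code.

**Lemma 2.** Let $0<R<\frac12\log(Q/N)$. For large $n$ there are a code of power $Q$ and rate at least $R$, and a set $\mathcal V$, such that the translates of $\mathcal V$ by the codewords are disjoint. Moreover, if $\Theta$ is a uniformly random rotation, then
$$\Pr(\Theta w+\sigma Z\notin\mathcal V)\to0\quad\text{uniformly over }\ \|w\|^2/n+\sigma^2\le N.$$

*Proof.* Choose $N<N'<N''<Qe^{-2R}$. By [20], there are lattices of covolume $(2\pi eN'')^{n/2}$ whose Voronoi cells $\mathcal V$ contain $\sqrt{N'}Z$ with probability tending to 1. By averaging over translations, some translate of the lattice has at least $e^{nR}$ points in the ball of radius $\sqrt{nQ}$ [21].

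The vectors $\Theta w+\sigma Z$ and $\sqrt{N'}Z$ are rotation invariant, so they can be coupled to have the same direction. The first is the shorter one with probability tending to 1. The claim follows since $\mathcal V$ is convex and contains the origin. ∎

The guarantee in Lemma 2 does not depend on the transmitted lattice codeword. To apply it, rotate the lattice code at random. By Markov's inequality, only a vanishing expected fraction of the other user's codewords cause an error probability above a suitable vanishing level. Fix a good rotation and delete these codewords. This procedure is referred to as *rotation and expurgation*.

**Lemma 3.** Let $J=a_{12}P_2>0$, and suppose that $\rho\triangleq N_1/\sqrt{JP_1}<1$. Use the coupling with $\tau_1\tau_2=\rho$. For $r\in[0,1)$, set
$$g=\frac{J}{1-r^2},\qquad\gamma=\frac{r^2P_1}{N_1^2},\qquad T=U_2+\frac{Z_0}{\sqrt g}.$$
Let $D_T=D(P_{T|M_1}\|q)$, $D_Y=D(P_{Y_1}\|q)$, and $d_1(0)=0$. Then
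$$nR_1\le\frac n2\log\frac{P_1}{N_1}+D_T-\max\{d_1(\gamma),D_Y\}+o(n), \tag{7}$$
$$D_T\le d_2(g)+\frac{\omega_1^2}{2(\nu_1-1/\kappa_1)}+\frac{(\omega_2+\omega_2')^2}{2(\nu_2-1/\kappa_2)}. \tag{8}$$

*Proof.* Write $Z_1=rZ_*+\sqrt{1-r^2}Z_0$, and give receiver 1 the side information $O=X_1+(N_1/r)Z_*$. If $r=0$, omit $O$ and $Z_*$.

Under $q$, the disturbance $Y_1-X_1$ has variance $N_1$, and its covariance with $X_1$ is $-\rho\sqrt{JP_1}=-N_1$. It is therefore uncorrelated with both $Y_1$ and $O$. Thus $q_{X_1|Y_1,O}=\mathcal N(Y_1,N_1I)$, and
$$\log\frac{q(y,o|x)}{q(y,o)}=\frac n2\log\frac{P_1}{N_1}+\frac{\|x\|^2}{2P_1}-\frac{\|y-x\|^2}{2N_1}.$$
Under the actual law, the last two terms cancel in expectation. Consequently,
$$I(M_1;Y_1,O)=\frac n2\log\frac{P_1}{N_1}+D(P_{Y_1,O|M_1}\|q)-D(P_{Y_1,O}\|q).$$
Given $M_1$, the pair $(Y_1,O)$ is an invertible affine function of $(T,Z_*)$, and $Z_*$ is independent of $(M_1,T)$. The first divergence is therefore $D_T$. The second is at least each of its marginal divergences, which are $D_Y$ and $d_1(\gamma)$. Fano's inequality gives (7).

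Under both laws, $T$ depends on the first user only through $B$, and $B$ is standard Gaussian. Hence
$$D_T\le D(P_{B,T|M_1}\|q)=D(P_{B|M_1}\|q)+D(P_{T,B}\|q),$$
and (8) follows from Lemma 1. ∎

## 3. On the Corner Points of Weak and One-Sided GICs

### A. Costa's Corner Point

**Theorem 1.** Let $0<a_{12}<1$ and $0\le a_{21}<1$, and define
$$R_2^{\rm c}=\max\{R_2:(C_1,R_2)\in\mathcal R\},\qquad s=\frac{a_{12}P_2}{1+P_1},\qquad p=\frac{P_1}{1+P_1}.$$
Let $\ell(s)=s/(2e)$ for $s\le e$, and $\ell(s)=\frac12\log s$ for $s\ge e$. Then
$$\ell(s)\le R_2^{\rm c}\le\bigl(\sqrt{1+p^4}-p^2\bigr)\frac s2. \tag{9}$$

*Proof.* For the lower bound, first let $s\ge e$. Take $\sqrt{a_{12}}X_2$ from the code of Lemma 2 with $Q=a_{12}P_2$ and $N=1+P_1$. User 1 employs a single-user code that approaches $C_1$ with vanishing maximal error. Lemma 2 covers the disturbances in both $Y_1$ and $\sqrt{a_{12}}Y_2$. After rotation and expurgation, both receivers decode $M_2$. Receiver 1 then cancels it and decodes $M_1$. If $s<e$, use this scheme in a fraction $s/e$ of the block, with $P_2$ multiplied by $e/s$. In the rest of the block, user 1 transmits alone.

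For the upper bound, write $P=P_1$ and $\sigma^2=1+P$. Consider sequences of codes, with lengths tending to infinity, for the multiple-access channel $Y=X_1+X+Z$. We require powers $P$ and $Q$, rates tending to $C_1$ and $R$, and vanishing maximal error for both messages. Let $A\le\frac12$ be the supremum of $R/Q$ over all $Q>0$ and all such sequences.

Whenever the rate of user 1 tends to $C_1$, on either channel, Fano's inequality gives
$$D_n\triangleq D\bigl(P_{X_1+Z}\|\mathcal N(0,\sigma^2I)\bigr)\le nC_1-I(X_1;X_1+Z)=o(n). \tag{10}$$

*Step 1: $R_2^{\rm c}\le A\,a_{12}P_2$.* Take GIC codes whose rates tend to $(C_1,R_2^{\rm c})$, with independent uniform messages. Let $X=\sqrt{a_{12}}X_2$ and $Q=a_{12}P_2$. By [11, Corollary 6],
$$h(X+X_1+Z)-h(X+\sigma Z)\le\frac{\langle\mathbb EX_1,\mathbb EX\rangle}{\sigma^2}+\frac{\sqrt{2nQD_n}}{\sigma}.$$
The right side is $o(n)$, since $\|\mathbb EX_1\|^2\le2\sigma^2D_n$ by (F1). Put $f(\gamma)=I(X;\sqrt\gamma X+Z)$. Then
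$$nC_1-o(n)\le I(X_1;Y_1)\le nC_1+f(\sigma^{-2})-f(1)+o(n).$$
Thus $f(1)-f(\sigma^{-2})=o(n)$. The function $f$ is concave [24], so
$$f(1)\ge f(1/a_{12})-o(n)\ge nR_2-o(n),$$
where the last step is Fano's inequality at receiver 2.

The information density between $M_2$ and $X+Z$ never exceeds $nR_2$, and its mean is $nR_2-o(n)$. It therefore equals $nR_2-o(n)$ with probability tending to 1. Feinstein's lemma yields a subcode of the same limiting rate that has vanishing maximal error on the channel $X+Z$. With this subcode, receiver 1 can decode $M_2$ after cancelling $X_1$. This proves the step, and in particular $A>0$.

From now on, fix a multiple-access sequence as above with $R>0$.

*Step 2: entropy and variance.* We claim that, uniformly over distributions $\mu$ on the second codebook,
$$H(\mu)\le A\operatorname{Var}(\mu)+o(n), \tag{11}$$
where $\operatorname{Var}$ is the trace of the covariance. Let $c$ be the mean of $\mu$, and let $K_j$ be the number of codewords within distance $\sqrt j$ of $c$. The Gibbs variational inequality gives
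$$H(\mu)-A\operatorname{Var}(\mu)\le\log\sum_xe^{-A\|x-c\|^2}\le\max_{1\le j\le\lceil4nQ\rceil}(\log K_j-Aj)+O(\log n).$$
Suppose that this maximum exceeds $\epsilon n$ for infinitely many $n$. Pass to a subsequence on which the maximizing $j/n$ tends to some $Q'$, and on which $\frac1n\log K_j$ converges. The corresponding subcodes, translated by $-c$, eventually have power at most $Q'+\epsilon/(2A)$. Their limiting rate is at least $AQ'+\epsilon$. Passing to a subcode and translating it do not increase the maximal error, so this contradicts the definition of $A$.

*Step 3: correlating the second code with a Gaussian vector.* This is a Sudakov-type estimate by means of Gibbs measures; see [25] for related estimates. Given a standard Gaussian vector $B$, draw the codeword $X=x$ with probability proportional to $e^{\theta\langle x,B\rangle}$, where $\theta\ge0$. Define
$$h(\theta)=\tfrac1nH(X|B),\qquad w(\theta)=\tfrac1n\mathbb E\langle X,B\rangle,\qquad m(\theta)=\tfrac1n\mathbb E\operatorname{Var}(X|B).$$
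Gaussian integration by parts gives $w=\theta m$. The function $h+\theta w=\frac1n\mathbb E\log\sum_xe^{\theta\langle x,B\rangle}$ is convex with derivative $w$, so $h'=-\theta w'\le0$. Therefore $(w^2)'=-2mh'$. By (11), $m\ge h/A-o(1)$, and integration gives
$$w^2\ge\frac{R^2-h^2}{A}-o(1). \tag{12}$$
The codewords are distinct, so $h$ decreases continuously from $R+o(1)$ to 0. Fix $\beta\in(0,1)$, and choose $\theta$ such that $h=\beta R$.

*Step 4: correlating the two codes.* Let $V_t=X_1+\sqrt tZ'$. The relative de Bruijn identity [26] states that
$$-\frac{d}{dt}D\bigl(P_{V_t}\|\mathcal N(0,(P+t)I)\bigr)=\frac1{2t^2}\,\mathbb E\Bigl\|\mathbb E[X_1|V_t]-\frac{P}{P+t}V_t\Bigr\|^2.$$
By (10), there are $t_n\ge1$ tending to 1 at which the right side is $o(n)$. By (F1), $V=V_{t_n}$ can be coupled with $B$ so that $\mathbb E\|V+\sigma B\|^2=o(n)$. Form the Markov chain $X_1-V-B-X$. Then
$$\mathbb E\langle X_1,X\rangle=-\frac{nPw}{\sigma}+o(n),\qquad H(X_1,X)\ge H(X_1)+H(X|B)=n(C_1+\beta R)+o(n).$$
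Fano's inequality and the Gaussian bound on $h(Y)$ give
$$\beta R\le\frac12\log\Bigl(1+\frac{Q-2Pw/\sigma}{\sigma^2}\Bigr)+o(1)\le\frac{Q}{2\sigma^2}-\frac{Pw}{\sigma^3}+o(1).$$
Insert (12), let $n\to\infty$, and optimize over $\beta$. This gives
$$R\sqrt{1+\frac{P^2}{\sigma^6A}}\le\frac Q{2\sigma^2}.$$
Taking the supremum of $R/Q$ shows that $\bar A=2\sigma^2A$ satisfies $\bar A^2+2p^2\bar A\le1$. Hence $\bar A\le\sqrt{1+p^4}-p^2$, and Step 1 completes the proof. ∎

**Remark 1.** If $s\le2p^2$, then
$$\sqrt{1+p^4}-p^2<\frac1{1+p^2}\le\frac1{1+s/2}\le\frac{\log(1+s)}s,$$
so $R_2^{\rm c}<R_2^*$. This covers every weak symmetric GIC with $P\ge1$. As $P\to\infty$, the two bounds for such a channel tend to $a/(2e)$ and $(\sqrt2-1)a/2$. Their ratio is less than 1.13.

**Example 1.** For $a=0.5$ and $P=100$, the channel of [10, Example 2], Costa's rate (2) is 0.290 bits per channel use. Under maximal error, the rate lies between 0.131 and 0.151 bits.

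### B. Sato's Corner Point

**Theorem 2.** Let $a_{21}=0$, $0<a_{12}<1$ and $J=a_{12}P_2$. If
$$\frac{P_1}{N_1}\cdot\frac{J}{1+J}\cdot\frac{P_2-J}{1+P_2-J}>\frac{17}4, \tag{13}$$
then
$$\max\{R_1:(R_1,C_2)\in\mathcal R\}=\frac12\log\frac{P_1}{N_1}.$$

*Proof.* For achievability, user 1 employs Lemma 2 with $(Q,N)=(P_1,N_1)$, and user 2 employs a code that approaches $C_2$. Apply rotation and expurgation.

For the converse, let $R_2\to C_2$, so that $d_2(P_2)=o(n)$ as in (10). Set $t=(P_1/N_1-1)^{-1}<4/13$, and apply Lemma 3 with
$$r=0,\qquad\tau_1^2=\tfrac4{17},\quad\kappa_1=1/t,\qquad\tau_2=\rho/\tau_1,\quad\kappa_2=P_2-J.$$
Condition (13) says that $\tau_2^2<\kappa_2/(1+\kappa_2)$, so these parameters are admissible. Since $g+\kappa_2=P_2$, all the terms in (8) that refer to code 2 are $o(n)$, by (F2) and (3). Thus
$$D_T\le\frac{\omega_1^2}{2(13/4-t)}+o(n). \tag{14}$$

For $r=0$ we have $D_T=D(P_{Y_1|M_1}\|q)$. Under $q$, a constant multiple of $Y_1$ has the form $U_1+\sqrt tZ$. Apply (F1) to this multiple, once conditionally on $M_1$ and once unconditionally. The triangle inequality gives
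$$\omega_1\le\sqrt{2tD_T}+\sqrt{2(1+t)D_Y}.$$
If $D_Y\le D_T$, then (14) yields $D_T\le cD_T+o(n)$, where
$$c=\frac{(\sqrt t+\sqrt{1+t})^2}{13/4-t}\le\frac{4(2+\sqrt{17})^2}{153}<0.99.$$
In that case $D_T=o(n)$. In either case $D_T-D_Y\le o(n)$, and (7) completes the proof. ∎

**Example 2.** For $P_1=500$, $P_2=200$ and $a_{12}=0.5$, the rate of user 1 at this corner falls from 1.29 to 1.15 bits per channel use.

## 4. The Sum-Rate of a Weak GIC

In Theorem 2, the interfering code is nearly Gaussian because it approaches capacity. At the sum-rate, no such property is known in advance for either code. The inequalities of the two receivers must therefore be balanced against each other.

**Theorem 3.** Let $I_1=a_{21}P_1$ and $I_2=a_{12}P_2$ be positive, and suppose that
$$\max\bigl\{\sqrt{a_{21}}\,N_1,\ \sqrt{a_{12}}\,N_2\bigr\}\le\tfrac1{10}\min\{1,I_1,I_2\}. \tag{15}$$
Then
$$\max_{(R_1,R_2)\in\mathcal R}(R_1+R_2)=\frac12\log\frac{P_1}{1+a_{12}P_2}+\frac12\log\frac{P_2}{1+a_{21}P_1}. \tag{16}$$

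*Proof.* Let $x_1=\sqrt{a_{21}}N_1$ and $x_2=\sqrt{a_{12}}N_2$. At receiver $j$, the parameter $\rho$ of Lemma 3 equals $x_j/\sqrt{I_1I_2}\le\frac1{10}$. In particular, $P_j>N_j$.

For achievability, user $i$ employs Lemma 2 with $(Q,N)=(P_i,N_i)$. Rotate one code at random relative to the other. The expected fractions of codewords that must be deleted vanish for both codes, so a single rotation serves both receivers.

For the converse, we apply Lemma 3 at each receiver, with a separate coupling for each. Let $L_i=\max\{1,I_i\}$. At receiver $j$, assign to code $i$ the parameter
$$\tau_{ij}^2=\frac{x_j}{I_i}\le\frac1{10L_i},$$
so that $\tau_{1j}\tau_{2j}$ has the required value. Choose
$$r_j^2=\frac{10L_jx_j^2}{I_j}\le x_j\le\frac1{10}.$$
Code $i$ then appears with the SNR $\gamma_i$ at its own receiver, and with the SNR $g_i$ at the other receiver, where
$$\gamma_i=10L_i,\qquad g_i=\frac{I_i}{1-r_{3-i}^2}\le\frac{10}9L_i.$$
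In both couplings, take $\kappa_i=\gamma_i-g_i\ge\frac{80}9L_i$. The denominators in (8) satisfy
$$\tau_{ij}^{-2}-1-\frac1{\kappa_i}\ge10L_i-1-\frac9{80}\ge\frac{711}{80}L_i.$$

Let $G_i=d_i(\gamma_i)-d_i(g_i)$, and denote the right side of (16) by $\Sigma$. Adding (7) for the two receivers and using (8) gives
$$n(R_1+R_2)\le n\Sigma+\sum_{i=1}^2\Bigl[\frac{80}{711L_i}\cdot\frac{\omega_i^2+(\omega_i+\omega_i')^2}2-G_i\Bigr]+o(n). \tag{17}$$

It remains to show that each bracket is non-positive. Drop the index, and let $u=1+g$. By (F2),
$$G\ge(1+\gamma^{-1})d(\gamma)\Bigl(\frac\gamma{1+\gamma}-\frac g{1+g}\Bigr)=(1+\gamma^{-1})d(\gamma)\,\frac{\kappa}{(1+\gamma)u}.$$
Together with (3) and the definition of $\omega'$ in (6), this gives
$$\omega^2\le\frac{2(1+\gamma)}\kappa\,uG,\qquad\omega'^2=\frac{2(1+\gamma)}\kappa\cdot\frac Gu.$$
Since $(1+\gamma)/\kappa\le99/80$ and $1\le u\le1+\frac{10}9L$,
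$$\frac{\omega^2+(\omega+\omega')^2}2\le\frac{99}{80}\Bigl(2u+2+\frac1u\Bigr)G\le\frac{99}{80}\cdot6.7\,L\,G.$$
Finally, $99\cdot6.7<711$, so both brackets in (17) are non-positive. ∎

**Remark 2.** Condition (15) implies the noisy-interference condition of [4]–[6]. For a symmetric GIC with $aP\ge1$, the two conditions read $\sqrt a(1+aP)\le\frac1{10}$ and $\sqrt a(1+aP)\le\frac12$. Both sum-rates are therefore known under (15), and their difference is $C(N_1/P_1)+C(N_2/P_2)$. This difference is numerically small, because (15) forces a large SINR.

**Remark 3.** On a single-user channel, MMSE scaling raises the rate of lattice codes from $\frac12\log\mathrm{SNR}$ to capacity [27]. Theorem 3 shows that, under (15), no deterministic scheme recovers any part of this gain in the sum-rate. Together with Theorem 1, it also gives the excess rate $\Delta$ of [10], the gap between the sum-rate and the total rate at a corner point. For a symmetric GIC that satisfies (15),
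$$\Delta=\log\frac P{1+aP}-C(P)-R_2^{\rm c},$$
where $R_2^{\rm c}$ is bounded by (9).

## 5. The Capacity Region of a Strong and Symmetric GIC

Let $Q=aP$, and let
$$\lambda=\tfrac12\Bigl(1+P+Q+\sqrt{(1+P+Q)^2-4PQ}\Bigr) \tag{18}$$
be the larger root of $\lambda^2-(1+P+Q)\lambda+PQ=0$. It satisfies $1+Q<\lambda<1+P+Q$.

**Theorem 4.** For a symmetric GIC with $a\ge29$ and any $P>0$,
$$\mathcal R=\Bigl\{(R_1,R_2):\ 0\le R_1,R_2\le C(P),\quad R_1+R_2\le\tfrac12\log\lambda\Bigr\}.$$

The average-error region has the same form, with $1+P+Q$ in place of $\lambda$.

*Proof.* Consider receiver 1, and write its output as $y=x_1+x_2+z$, where the received signals $x_1$ and $x_2$ have powers $P$ and $Q$. Let $q$ be the Gaussian law under which these signals have correlation coefficient $-\rho$, where
$$\rho=\frac{\sqrt{PQ}}\lambda<\frac1{\sqrt a}.$$
The output variance under $q$ is $v=1+P+Q-2PQ/\lambda=\lambda(1-\rho^2)$. Expanding the Gaussian densities gives
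$$\begin{aligned}\imath&\triangleq\log\frac{q(x_1,x_2|y)}{q(x_1)q(x_2)}=\log\frac{q(x_1,x_2)}{q(x_1)q(x_2)}+\log\frac{q(y|x_1,x_2)}{q(y)}\\&=\frac n2\log\lambda+\frac{(1-\frac Q\lambda)\|x_1\|^2+(1-\frac P\lambda)\|x_2\|^2+\|z\|^2+2\langle z,x_1+x_2\rangle}{2v}-\frac{\|z\|^2}2.\end{aligned} \tag{19}$$
The inner product $\langle x_1,x_2\rangle$ has cancelled. For *every* pair of full-power codewords, the mean of $\imath$ over the noise is therefore $\frac n2\log\lambda$. Both parts of the proof rely on this fact.

*Converse.* The individual bounds are clear. They imply the sum bound if $P\le1$, since then $\lambda>1+aP\ge(1+P)^2$. Assume that $P>1$. As in [3], each receiver can decode both messages with vanishing maximal error: it decodes its own message, cancels it, and simulates the other output.

Use the coupling with the same parameters for both codes:
$$\tau^2=\rho,\qquad\nu=\frac1\rho-1,\qquad\kappa=\frac{\xi^2}\nu,\qquad\text{where }\ \xi=\frac{\sqrt a-\rho}{1+\rho}>\sqrt a-1.$$
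Define
$$\varepsilon_i=\frac{\omega_i^2}{2(\nu-1/\kappa)},\qquad D_B=D(P_{B|M_1,M_2}\|q),\qquad D_Y=D(P_{Y_1}\|q).$$
Conditional independence gives $I(M_1;M_2)=I(M_1;B)+I(M_2;B)-I(M_1,M_2;B)$. Since $P_B=q_B$, each of these three terms is a conditional divergence from $q$ plus the mean of the corresponding Gaussian log-likelihood ratio. By (5) and the Markov property of $q$,
$$I(M_1;M_2)\le\mathbb E\log\frac{q(U_1,U_2)}{q(U_1)q(U_2)}+\varepsilon_1+\varepsilon_2-D_B.$$
Also,
$$I(M_1,M_2;Y_1)=\mathbb E\log\frac{q(Y_1|U_1,U_2)}{q(Y_1)}-D_Y.$$
Now $n(R_1+R_2)=H(M_1,M_2)+I(M_1;M_2)$, so Fano's inequality and (19) give
$$n(R_1+R_2)\le\frac n2\log\lambda+\varepsilon_1+\varepsilon_2-(D_B+D_Y)+o(n). \tag{20}$$

We next bound $D_B+D_Y$ from below. With $c=\tau/(1+\rho)$,
$$q_{B|U_1,U_2}=\mathcal N\Bigl(c(U_2-U_1),\ \frac{1-\rho}{1+\rho}I\Bigr).$$
Consider the vector
$$S=\sqrt PU_1+\sqrt QU_2-\frac{\sqrt P}c\bigl(B-c(U_2-U_1)\bigr).$$
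Given the messages, its last term has average divergence $D_B$ from $\mathcal N(0,\sigma^2I)$, where
$$\sigma^2=\frac{P(1-\rho^2)}\rho=\frac v{\sqrt a}>1.$$
By (F1), $S$ is within distance $\sqrt{2\sigma^2D_B}$ of $Y_1+\sqrt{\sigma^2-1}\,Z$. The latter vector is within distance $\sqrt{2vD_Y}$ of $q_S=\mathcal N(0,(v+\sigma^2-1)I)$. The Cauchy–Schwarz inequality gives
$$\mathsf W^2(P_S,q_S)\le2(v+\sigma^2)(D_B+D_Y). \tag{21}$$

On the other hand, $U_1$ cancels in $S$. Substituting (4) for code 2, with $\alpha=\sqrt Q-\rho\sqrt P=\xi(1+\rho)\sqrt P$, gives
$$\frac S\alpha=U_2-\frac{Z_B}{\sqrt\kappa}-\frac\delta\xi.$$
Under $q$, the same identity holds with $\delta=0$, so $S/\alpha$ has the law $\mathcal N(0,(1+1/\kappa)I)$. The vector $U_2-Z_B/\sqrt\kappa$ is at distance $\omega_2$ from this law. Since $\mathbb E\|\delta\|^2=\omega_2^2$, the triangle inequality gives
$$\mathsf W(P_S,q_S)\ge\alpha\,\omega_2\,(1-1/\xi). \tag{22}$$
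From $v+\sigma^2=(1+\sqrt a)\sigma^2$ and $\xi+1=(1+\sqrt a)/(1+\rho)$, we obtain
$$\frac{v+\sigma^2}{\alpha^2}=\frac{(\xi+1)\nu}{\xi^2}=\frac{\nu-1/\kappa}{\xi-1}.$$
Hence (21) and (22) yield
$$D_B+D_Y\ge\frac{(\xi-1)^3}{\xi^2}\,\varepsilon_2\ge2\varepsilon_2,$$
because $(\xi-1)^3/\xi^2$ is increasing for $\xi>1$, and $\xi>\sqrt{29}-1>4.38$. Therefore (20) becomes
$$n(R_1+R_2)\le\frac n2\log\lambda+\varepsilon_1-\varepsilon_2+o(n).$$
Receiver 2 gives the same inequality with $\varepsilon_1$ and $\varepsilon_2$ interchanged. Averaging the two inequalities proves the converse.

*Achievability.* Fix $R_1,R_2<C(P)$ with $R_1+R_2<\frac12\log\lambda$. Draw all codewords independently from $\mathcal N(0,PI)$, conditioned on $n(P-\eta)\le\|x\|^2\le nP$. For large $n$, their density is at most 3 times the Gaussian density. We show that, with probability tending to 1, receiver 1 decodes both messages with vanishing maximal error. The same then holds for receiver 2 by symmetry. The concentration argument is in the style used for arbitrarily varying channels [28].

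Call a pair $(x_1,x_2)$ *typical* with $y$ if $z=y-x_1-x_2$ satisfies
$$\bigl|\|z\|^2-n\bigr|\le\eta n,\qquad|\langle z,x_1\rangle|\le\eta n,\qquad|\langle z,x_2\rangle|\le\eta n.$$
The decoder looks for a unique typical pair. The transmitted pair is typical with probability $1-o(1)$, uniformly over the messages.

On typical triples, (19) gives $\imath\ge n(\frac12\log\lambda-O(\eta))$. By a change of measure, two fresh codewords are typical with a fixed $y$ with probability at most $9e^{-n(\frac12\log\lambda-O(\eta))}$. If only $x_1$ or only $x_2$ is fresh, the single-user information densities give the same bound with $C(P)$ or $C(Q)$ in place of $\frac12\log\lambda$. For small $\eta$ and large $n$, these three bounds, multiplied respectively by $e^{n(R_1+R_2)}$, $e^{nR_1}$ and $e^{nR_2}$, are at most $e^{-2\zeta n}$ for some $\zeta>0$.

Two distinct message pairs give sums within distance $\epsilon\sqrt n$ with probability at most $3(e\epsilon^2/P)^{n/2}$. Choose $\epsilon$, independently of $\eta$, so small that with probability tending to 1 no two sums are this close. Take $\eta\le\epsilon^2/2$. On this separation event, Chebyshev's inequality shows that any one incorrect pair is typical with probability at most $b_n=\mathrm{const}/n$.

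We use the following form of Chernoff's bound. If independent variables lie in $[0,b]$ and their means sum to at most $\mu$, then their sum exceeds $Lb$ with probability at most $(e\mu/b)^L$, for $L\ge1$. In each application below, $\mu/b$ is exponentially small. A large constant $L$ therefore permits a union bound over all message indices.

Fix a transmitted pair $(m_1,m_2)$, and condition on its codewords. Let $\pi(x_1',x_2')$ be the probability, over the noise, that $(x_1',x_2')$ is typical with the output. With probability tending to 1, the following three bounds hold for all $(m_1,m_2)$.

1. Condition on the first codebook, and take $b=b_n$. For every $m_1'$,
$$\sum_{m_2'\ne m_2}\min\{\pi(x_1(m_1'),x_2(m_2')),\,b_n\}\le Lb_n.$$
2. Let $\bar\pi(x_2')$ be $e^{nR_1}$ times the mean of $\pi(\cdot,x_2')$ over a fresh first codeword. Each value of $\bar\pi$ is at most $e^{-2\zeta n}$, and so is the mean of its sum over $m_2'\ne m_2$. Taking $b=e^{-\zeta n}$ gives
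$$\sum_{m_2'}\bar\pi(x_2(m_2'))\le(L+1)e^{-\zeta n}.$$
3. Condition on the second codebook, and take $b=(L+1)b_n$. Item 2 bounds the sum of the means, so
$$\sum_{m_1'\ne m_1}\min\Bigl\{\sum_{m_2'}\pi(x_1(m_1'),x_2(m_2')),\,(L+1)b_n\Bigr\}\le L(L+1)b_n.$$

On the separation event, the truncation in item 1 is inactive. By item 1, so is the truncation in item 3. Every message pair therefore has error probability at most $o(1)+L(L+2)b_n$, which tends to zero. ∎

**Corollary 1.** For a symmetric GIC with $P\ge28$ and $a>0$, the pair $(C(P),C(P))$ belongs to $\mathcal R$ if and only if
$$a\ge\frac{(1+P)^3}{1+P+P^2}=2+P-\frac1{1+P+P^2}.$$

*Proof.* If $a<1+P$, the pair is not achievable even under the average error criterion, by [3] and (2). Otherwise $a\ge29$, and Theorem 4 gives the condition $\lambda\ge(1+P)^2$. The quadratic equation for $\lambda$ reads $Q=\lambda-\lambda/(\lambda-P)$, and its right side is increasing for $\lambda>P$. Substituting $\lambda=(1+P)^2$ gives the threshold. ∎

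**Example 3.** For $P=100$, Carleial's threshold is $a=101$. If every pair of messages must be decoded reliably, the threshold is $a=101.9999$, to four decimal places.

## 6. Summary and Outlook

Large codebooks contain pairs of codewords that partly cancel at a receiver. These pairs are too rare to affect the average error, but they limit the rates of deterministic codes under maximal error. Their effect has been computed exactly in three settings: symmetric GICs with $a\ge29$, the sum-rate under (15), and Sato's corner point under (13). At Costa's corner point, where the relative loss can exceed one half, it has only been bounded.

The following problems remain open.

1. For $s\le e$ and large $P_1$, Theorem 1 places $R_2^{\rm c}/s$ asymptotically between $1/(2e)\approx0.184$ and $(\sqrt2-1)/2\approx0.207$. We conjecture that the lower value is correct in this limit.
2. The constant 29 in Theorem 4 comes from the proof and is probably not the best possible. Some restriction is necessary: time division achieves the sum-rate $C(2P)$, which exceeds $\frac12\log\lambda$ for $1\le a<2$ and large $P$. The region is not determined here for $1\le a<29$ or for asymmetric strong GICs.
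3. For $aP\ge1$, condition (15) limits the interference power of a symmetric GIC to the order of $P^{1/3}$. It would be of interest to know whether (16) persists up to the order of $P^{1/2}$, where the normalized excess rate of [10] vanishes.
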